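# When conditioning strengthens or weakens the dependence between sets of variables: complete criteria for vector-valued Gaussian DAGs

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $A$, $C$, $Z$ and $B$ be disjoint sets of vertices in an arbitrary DAG. We determine when the graph guarantees that adding $Z$ to the conditioning set $B$ never decreases the mutual information between $A$ and $C$, and when it guarantees that doing so never increases it. The guarantees range over all Gaussian distributions whose vertices are vectors of unrestricted dimension. Both criteria can be checked in cubic time. They remain sufficient for scalar vertices, and the first is also necessary in scalar factor models with $B=\emptyset$. The proofs rest on a determinantal inequality. The resulting orderings are not all consequences of conditional independence: each criterion is satisfied by a DAG on which a binary distribution reverses the inequality.

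## 1 Introduction

A DAG tells us, through d-separation, which dependences vanish. Chaudhuri and Richardson [5] showed that it can also order dependences that do not vanish. For two scalar variables in a singly connected Gaussian DAG, they gave conditions under which one conditioning set produces a larger squared partial correlation than another. They asked whether such results extend to other graphs and other distributions.

Chaudhuri [4] derived comparisons of this kind from conditional independence assumptions and obtained complete rules for undirected trees. He left open whether his assumptions are necessary in general. Peña [12] factorized partial covariances in singly connected path diagrams. Drton et al. [7] studied when one small partial correlation forces another to be small. These results concern dependence between two scalar variables. Ghassami and Kiyavash [8] studied the effect of conditioning in three-vertex DAGs. Chickering and Meek [6] showed that, for discrete variables, opening more paths need not increase dependence.

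Each canonical comparison in [5] amounts to enlarging a conditioning set. In this paper we treat that operation in arbitrary DAGs, for arbitrary sets of Gaussian vectors. We characterize when
$$I(A;C\mid B)\le I(A;C\mid B\cup Z)$$
holds for all dimensions and all parameter values, and we do the same for the reverse inequality. In each direction there are exactly two obstructions.

* A single piece of the graph involves all three of $A$, $C$ and $Z$. The inequality can then fail by an arbitrarily large amount.
* Connecting paths form a cycle that runs once through $A$, once through $C$ and once through $Z$. If this is the only obstruction, the inequality can fail, but by at most $1/24$ nat per coordinate involved.

The main point is that all other cycles are harmless, although the dependences they carry can have either sign and can cancel one another. This follows from a determinantal inequality, Lemma 3.2. It cannot be deduced from d-separation by any argument valid for all distributions, because it is false for binary variables.

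Section 2 fixes notation and Section 3 treats the canonical cases. Section 4 states the criteria, Section 5 collects facts about Gaussian networks, and Section 6 proves the main theorems. Section 7 gives the binary counterexamples and Section 8 lists open questions. The lemmas of Section 3 are proved in the Appendix.

## 2 Some initial definitions

Let $G=(V,E)$ be a DAG. Every vertex counts as its own ancestor and descendant, and $\mathrm{an}(T)$ is the set of ancestors of $T$. A *Gaussian network* on $G$ is a system
$$X_v=\sum_{u\in \mathrm{pa}(v)}\Lambda_{vu}X_u+\epsilon_v,\qquad X_v\in\mathbb R^{d_v}, \tag{1}$$
whose errors $\epsilon_v$ are independent centred normal vectors with positive definite covariance. The dimensions $d_v\ge1$ and the matrices $\Lambda_{vu}$ are arbitrary. The network is *scalar* if every $d_v=1$. We identify a set of vertices with its random vector and often write unions by juxtaposition.

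Fix disjoint sets $A,C,Z,B$. We call $A$, $C$ and $Z$ the three *colours* and put $O=A\cup C\cup Z$. Vertices of $O\cup B$ are *observed*, and the others are *hidden*. With $h$ denoting differential entropy, define
$$
\begin{aligned}
\iota&=I(A;C\mid B)-I(A;C\mid BZ)\\
&=h(A|B)+h(C|B)+h(Z|B)-h(AC|B)-h(AZ|B)-h(CZ|B)+h(ACZ|B).
\end{aligned}\tag{2}
$$
Up to sign, this is McGill's interaction information [11]. It is symmetric in the three colours.

For a positive definite matrix $K$ whose rows and columns are coloured, let $K_J$ be the principal submatrix on $J$, and put
$$\Phi(K)=\log\frac{|K_{A\cup C}|\,|K_{A\cup Z}|\,|K_{C\cup Z}|}{|K|\,|K_A|\,|K_C|\,|K_Z|}.$$
Invertible linear transformations within a colour leave $\Phi$ unchanged, and $\Phi=0$ if a colour is empty. If $\Sigma$ is the covariance of $O$ given $B$, then (2) and Jacobi's identity for complementary minors give
$$2\iota=-\Phi(\Sigma)=\Phi(\Sigma^{-1}). \tag{3}$$

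Call $K$ *pairwise* if it is a sum of positive semidefinite matrices, each of which vanishes on the rows and columns of some colour. This is a block version of factor width two [2]. Decompositions of this kind are used in [9] to test latent causal structures.

Let $L$ be an undirected graph on a set of coloured vertices.

* A *ring* is a cycle consisting of a nonempty run of vertices of $A$, then one of $C$, then one of $Z$.
* A *cluster* is a connected component of the subgraph induced by one colour.
* A matrix $K$ *follows* $L$ if its block $K_{u,v}$ is zero whenever $u\neq v$ are nonadjacent.

Thus $L$ has a ring exactly when three clusters of different colours are pairwise adjacent. Let $n(L)$ be the total dimension of the clusters that belong to such triples. In particular, $n(L)=0$ when there is no ring.

## 3 Canonical examples

Take $B=\emptyset$. If $A$, $C$ and $Z$ are nearly exact copies of one hidden variable, then $\iota$ is large and positive. If $A$ and $C$ are independent and $Z$ is nearly their sum, then $\iota$ is large and negative. The third canonical example is a ring.

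**Lemma 3.1.** *Let $v_1,\dots,v_m$ be a ring of scalar vertices, with indices taken modulo $m$. Let $Q_i$ be positive semidefinite and supported on $\{v_i,v_{i+1}\}$, with a nonzero off-diagonal entry. Multiply the three matrices $Q_i$ that join different colours by a sufficiently small $\varepsilon>0$. After reversing the off-diagonal sign in one of them if necessary, $\Phi(I+\sum_iQ_i)<0$.*

This effect comes from the cubic term
$$t(K)=\operatorname{tr}\big(K_A^{-1}K_{A,C}\,K_C^{-1}K_{C,Z}\,K_Z^{-1}K_{Z,A}\big).$$
If $\Phi$ is expanded in closed walks, in the manner of [10], the leading term is $-2t(K)$. The later terms contain walks of both signs. The next lemma shows that, for a pairwise matrix, their total is never negative.

**Lemma 3.2.** *If $K$ is positive definite and pairwise, then $\Phi(K)\ge-2t(K)$.*

**Lemma 3.3.** *If $K$ is positive definite, is pairwise and follows $L$, then $\Phi(K)\ge-n(L)/12$. In particular, $\Phi(K)\ge0$ if $L$ has no ring.*

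## 4 Two graphical criteria

For $T\subseteq V$, let $G_T$ be $G$ with the edges out of $T$ deleted.

* The *$T$-blocks* are the connected components of the subgraph of $G_T$ induced by $\mathrm{an}(T)$. A block *touches* its own vertices and their parents in $G$.
* The *$T$-sources* are the $T$-blocks together with the singletons outside $\mathrm{an}(T)$. A source *reaches* the descendants in $G_T$ of its vertices.

Blocks are the analogue of the c-components of Tian and Pearl [13].

**Strengthening.** Let $D$ be the set of coloured vertices that are ancestors of $B$ or of a vertex of another colour. Put $G^\circ=G_{O\cup B}$. Define a graph $L^+$ on $O\setminus D$ by joining two vertices when some $(B\cup D)$-source of the DAG $G^\circ$ reaches both. Equivalently, they are d-connected given $B\cup D$ in $G^\circ$. The conditions are:

* **(S1)** No $B$-source of $G$ reaches all three colours.
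* **(S2)** $L^+$ has no ring.

**Weakening.** Let $D_0=O\cap\mathrm{an}(B)$. Define a graph $L^-$ on $D_0$ by joining two vertices when some $(B\cup D_0)$-block of $G$ touches both. Equivalently, they are joined by a path whose non-colliders are hidden and whose colliders lie in $\mathrm{an}(B)$. The conditions are:

* **(W1)** No $(O\cup B)$-block of $G$ touches all three colours.
* **(W2)** $L^-$ has no ring.

Graph searches find the blocks and sources, and the vertices that they touch or reach. A ring is found by contracting the clusters and looking for a triangle. All four conditions can therefore be checked in $O(|V|^3)$ time.

## 5 Some facts about Gaussian networks

It is convenient to allow *degenerate* networks, in which the error covariances are only positive semidefinite.

**Lemma 5.1.** *Let $T\subseteq V$.*

*(a) Given $X_T$, the errors belonging to different $T$-sources are independent. Each $X_v$ is a linear function of $X_T$ and of the errors of the sources that reach $v$. This also holds for degenerate networks.*

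*(b) In a nondegenerate network, the density of $X_T$ is proportional to $\prod_\beta\exp(-q_\beta/2)$. Here $\beta$ ranges over the $T$-blocks, and $q_\beta$ is a positive semidefinite quadratic form in the vertices of $T$ that $\beta$ touches.*

*Proof.* (a) Let $\tilde X$ solve (1) on $G_T$ with the same errors. By induction in topological order,
$$X_v-\tilde X_v\ \text{ is a linear function of }\ \{X_u: u\in T,\ u\text{ a proper ancestor of }v\}. \tag{4}$$
Hence $X_T$ and $\tilde X_T$ determine each other. Each $\tilde X_v$ depends only on the errors of the ancestors of $v$ in $G_T$. For $v\in T$, these ancestors lie in a single block. Conditioning on $\tilde X_T$ therefore preserves the independence of the sources.

(b) The density of $X_{\mathrm{an}(T)}$ is a product with one factor for each vertex. A variable outside $T$ occurs only in factors of its own block, so these variables can be integrated out block by block. A Schur complement of a positive semidefinite matrix is positive semidefinite. □

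**Lemma 5.2.** *Add $\delta^2I$ to every error covariance of a degenerate network, and let $\delta\to0$.*

*(a) If the observed coordinates of the original network have nonsingular covariance, then $\iota$ converges to its original value.*

*(b) In general, $\iota=\iota_{\rm rk}\log(1/\delta)+O(1)$. Here $\iota_{\rm rk}$ is (2) with each $h(J|B)$ replaced by $\operatorname{rank}\operatorname{Cov}(X_{J\cup B})-\operatorname{rank}\operatorname{Cov}(X_B)$, computed in the original network.*

*Proof.* The joint covariance is $\Sigma_0+\delta^2\Sigma_1$, with $\Sigma_1$ positive definite. Part (a) follows by continuity. If $m$ coordinates have rank $r$ under $\Sigma_0$, their entropy is $(r-m)\log(1/\delta)+O(1)$. The terms in $m$ cancel in (2). □

We shall build counterexamples by placing scalar coordinates at vertices. A vertex may compute any linear function of fresh normal variables and of the coordinates of its parents. A vertex left without a coordinate receives an independent standard normal one, which affects neither $\iota$ nor $\iota_{\rm rk}$ and is ignored below.

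**Lemma 5.3.**

*(a) Let $s$ be a $T$-source not contained in $T$. There is a degenerate network whose coordinates are linear functions of a nonconstant normal variable $\zeta$ and an independent, possibly empty, vector $y$. The coordinates at $T$ are exactly those of $y$, and they have nonsingular covariance. Any vertex outside $T$ that $s$ reaches can be supplied with $\zeta$ plus a linear function of $y$.*

*(b) Let $\beta$ be a $T$-block, and let scalar inputs $x_j$ be held by vertices that $\beta$ touches. For any $\kappa>0$, one can add coordinates in $\beta$, exactly one at each vertex of $\beta\cap T$, so that those at $\beta\cap T$ form a vector*
$$y=\sum_jx_j\alpha_j+\kappa\,\omega .$$
*The vectors $\alpha_j$ are fixed and satisfy $\mathbf 1^T\alpha_j=1$. The normal vector $\omega$ is independent of the inputs, and its support is the whole subspace $\mathbf 1^\perp$.*

*Proof.* (a) If $s$ is a singleton outside $\mathrm{an}(T)$, place $\zeta$ there and copy it along directed paths.

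Otherwise, give each $u\in s\setminus T$ an independent standard normal variable $\xi_u$. Join two such vertices if they are adjacent or have a common child in $T$. The resulting graph is connected, so it has a spanning tree. For each tree edge $uv$, the difference $\xi_u-\xi_v$ can be computed at a vertex of $s$ and copied along a directed path in $s$ to $T$. Let $y$ consist of these differences, and let $\zeta$ be the mean of the $\xi_u$. Each $\xi_u$ equals $\zeta$ plus a linear function of $y$, and can be copied along directed paths of $G_T$.

(b) We send a flow along the edges of $\beta$. Each input enters at a vertex of $\beta$, either its holder or a child of its holder. A vertex of $\beta\setminus T$ has $r\ge1$ children in $\beta$. It sends independent $N(0,\kappa^2)$ amounts to $r-1$ of them and the remainder of its inflow to the last. Each vertex of $\beta\cap T$ records its total inflow.

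Conservation of flow gives $\mathbf 1^T\alpha_j=1$. With zero inputs, the random amounts parametrize all real edge flows that are conserved on $\beta\setminus T$. Since $\beta$ is connected, these flows produce every vector of records with sum zero. □

The next lemma lets a coordinate at a coloured vertex act as part of another set.

**Lemma 5.4.** *Consider a possibly degenerate network whose observed coordinates have nonsingular covariance. Select some coordinates at vertices of $D$, and modify (2) as follows.*

* *A selected coordinate at a vertex of $\mathrm{an}(B)$ is moved to $B$.*
* *Any other selected coordinate is counted both in its own colour and in the first different colour on a chosen directed path from its vertex.*

*The resulting number $\iota^*$ is a limit of values of $\iota$ in Gaussian networks on $G$.*

*Proof.* Copy each selected coordinate $y$ along a directed path, using
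$$y_0=y,\qquad y_j=y_{j-1}+\delta^j\eta_j,$$
with fresh standard normal variables $\eta_j$. In the first case, stop at the first vertex of $B$. In the second, stop at the first vertex of another colour.

Expression (2) is a signed sum of eight entropies $h(J)$, where $J$ is a union of $B$ and some colours. Fix $J$. On each path, replace every copy $y_j$ in $J$, except the last, by $(y_{j'}-y_j)/\delta^{j+1}$, where $y_{j'}$ is the next copy in $J$. As $\delta\to0$, this variable tends to $\eta_{j+1}$, and the last copy tends to $y$.

Thus, up to $o(1)$, $h(J)$ is the corresponding entropy in $\iota^*$ plus a correction $(j+1)\log\delta+h(\eta_{j+1})$ for each replaced copy. For a path ending in $B$, the correction is additive over the colours in $J$. For any other path, it does not depend on whether $J$ contains the third colour. In both cases the corrections cancel in (2). Finally, Lemma 5.2(a) removes any degeneracy. □

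## 6 The main theorems

**Theorem 1.** *The inequality $I(A;C\mid B)\le I(A;C\mid BZ)$ holds in every Gaussian network on $G$, in all dimensions, if and only if (S1) and (S2) hold. More precisely:*

1. *If (S1) fails, then $\iota$ is unbounded above over Gaussian networks on $G$.*
2. *If (S1) holds, then every Gaussian network has $\iota\le n(L^+)/24$.*
3. *If (S1) holds and (S2) fails, then some Gaussian network has $\iota>0$.*

*Proof.* **Part 1.** Apply Lemma 5.3(a) to a $B$-source that reaches all three colours, and supply one vertex of each colour. Modulo the coordinates at $B$, every nonempty union of colours spans just $\zeta$. Hence $\iota_{\rm rk}=3-3+1=1$, and Lemma 5.2(b) applies.

**Part 2.** Assign each $B$-source to a pair of colours containing all the colours it reaches. This divides the errors into three groups, named $AC$, $AZ$ and $CZ$. By Lemma 5.1(a), the groups are independent given $B$. Also given $B$, each colour is a linear function of the two groups that bear its name.

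Each $v\in D$ depends on only one group. Indeed, if $v\in\mathrm{an}(B)$, only its own block reaches it. Otherwise $v$ has a directed path to another colour, and this path avoids $B$. Every source that reaches $v$ then reaches both of these colours. Partition $D$ accordingly into $D_{AC}$, $D_{AZ}$ and $D_{CZ}$.

Since $I(Z;D_{AC}\mid B)=0$, the chain rule gives
$$I(Z;A\mid B)\le I(Z;A\cup D_{AC}\mid B)=I(Z;A\setminus D_{AC}\mid BD_{AC}).$$
The same holds with $C$ in place of $A$, and it holds with equality for $A\cup C$. Now
$$\iota=I(Z;A\mid B)+I(Z;C\mid B)-I(Z;AC\mid B),$$
so moving $D_{AC}$ into $B$ cannot decrease $\iota$. Conditioning on a function of one group keeps the groups independent. We may therefore repeat this step for $D_{AZ}$ and $D_{CZ}$. By (3),
$$2\iota\le-\Phi(K),$$
where $K$ is the covariance of $O\setminus D$ given $B\cup D$. The three groups express $K$ as a pairwise matrix.

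Let $\tilde X$ solve (1) on $G^\circ$, and apply (4) with $T=O\cup B$. The observed ancestors of a vertex of $B\cup D$ all lie in $B\cup D$. The observed ancestors of $v\in O\setminus D$ either lie in $B\cup D$ or have the colour of $v$. Hence $X_{B\cup D}$ and $\tilde X_{B\cup D}$ determine each other. Given these, passing from $X$ to $\tilde X$ is an invertible linear transformation within each colour.

The corresponding conditional covariance $\tilde K$ is therefore pairwise, and $\Phi(\tilde K)=\Phi(K)$. By Lemma 5.1(a), applied to $G^\circ$, it follows $L^+$. Lemma 3.3 now gives the bound.

**Part 3.** Let $v_1,\dots,v_m$ be a ring in $L^+$. For each $i$, choose a $(B\cup D)$-source of $G^\circ$ that reaches $v_i$ and $v_{i+1}$. Apply Lemma 5.3(a) to these sources independently, obtaining variables $\zeta_i$ and vectors $y^{(i)}$.

Vertices of $O\setminus D$ are childless in $G^\circ$, so the constructions place no intermediate coordinates there. Give $v_i$ a single coordinate equal to
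$$\eta_i+\lambda_i\zeta_i+\mu_{i-1}\zeta_{i-1}$$
plus a linear function of the $y$-vectors, with $\eta_i$ a fresh standard normal variable. The observed covariance is nonsingular. Given all the $y$-vectors, the ring has a covariance $K$ of the form in Lemma 3.1. Choose the $\lambda_i$ and $\mu_i$ so that $\Phi(K)<0$.

Apply Lemma 5.4 to all the $y$-coordinates at $D$. Let $B^*$ be $B$ together with the coordinates moved there. Write $Y=Y_{AC}\cup Y_{AZ}\cup Y_{CZ}$ for the coordinates counted in two colours. Each of these three parts depends only on the corresponding error group of Part 2, and the groups remain independent given $B^*$.

In $\iota^*$, the terms with two or three colours contain all of $Y$. The term for $A$ lacks only $Y_{CZ}$, which is independent of its variables given $B^*$, and similarly for $C$ and $Z$. Inserting the missing parts into the three single-colour terms therefore adds exactly $h(Y\mid B^*)$. All seven terms then contain $Y$, and conditioning each of them on $Y$ subtracts $(3-3+1)\,h(Y\mid B^*)$.

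So $\iota^*$ is the value of (2) for the ring given all the $y$-vectors. This is $-\Phi(K)/2>0$. □

**Theorem 2.** *The inequality $I(A;C\mid BZ)\le I(A;C\mid B)$ holds in every Gaussian network on $G$, in all dimensions, if and only if (W1) and (W2) hold. More precisely:*

1. *If (W1) fails, then $\iota$ is unbounded below over Gaussian networks on $G$.*
2. *If (W1) holds, then every Gaussian network has $\iota\ge-n(L^-)/24$.*
3. *If (W2) fails, then some Gaussian network has $\iota<0$.*

*Proof.* **Part 1.** Take an $(O\cup B)$-block that touches all three colours. Apply Lemma 5.3(b) with independent standard normal inputs $x_A,x_C,x_Z$, one held in each colour. Up to scaling, the observed coordinates satisfy exactly one linear relation,
$$\mathbf 1^Ty=x_A+x_C+x_Z.$$
It involves every colour. Hence $\iota_{\rm rk}=-1$, and Lemma 5.2(b) applies.

**Part 2.** We first remove the coloured vertices outside $\mathrm{an}(B)$. This step adapts the standard argument that interactive communication cannot increase conditional mutual information (see [1]).

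List these vertices in topological order as $u_1,\dots,u_k$, and put
$$T_j=B\cup D_0\cup\{u_1,\dots,u_j\}.$$
The observed vertices in $\mathrm{an}(T_j)$ are exactly those of $T_j$. Each $T_j$-block therefore lies inside an $(O\cup B)$-block, and touches at most two colours.

The vertex $u_j$ has no children in $\mathrm{an}(T_j)$, so only its own block touches it. By Lemma 5.1(b), it is independent of the vertices of one of the other colours in $T_j$, given the rest of $T_j$. By symmetry, suppose that $u_j\in A$ and that this other colour is $Z$. Write $A',C',Z'$ for the colours within $T_{j-1}$. Adding $u_j$ changes (2) by
$$I(Z';u_j\mid A'B)-I(Z';u_j\mid A'C'B)=I(Z';u_j\mid A'B)\ge0.$$

Summing over $j$ and using (3) gives $2\iota\ge\Phi(K)$, where $K$ is the inverse covariance of $D_0$ given $B$. By Lemma 5.1(b), $K$ is a sum of positive semidefinite matrices, one for each $T_0$-block. Each is supported on the coloured vertices that its block touches. Thus $K$ is pairwise and follows $L^-$, and Lemma 3.3 gives the bound.

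**Part 3.** Let $v_1,\dots,v_m$ be a ring in $L^-$, and place an independent standard normal variable $\xi_i$ at each $v_i$. For each $i$, choose a $(B\cup D_0)$-block that touches $v_i$ and $v_{i+1}$. Apply Lemma 5.3(b) to it with inputs $\lambda_i\xi_i$ and $\mu_i\xi_{i+1}$, using fresh randomness for each $i$. Add independent standard normal noise to every coordinate of the resulting vector $y^{(i)}$, so that the observed covariance is nonsingular.

Given all the $y$-vectors, the inverse covariance of $\xi$ is $K=I+\sum_iQ_i$. Here $Q_i$ is positive semidefinite and supported on $\{v_i,v_{i+1}\}$, with off-diagonal entry
$$\lambda_i\mu_i\,\alpha_1^T\big(I+\kappa^2\operatorname{Cov}\omega\big)^{-1}\alpha_2 .$$
As $\kappa\to\infty$, this tends to $\lambda_i\mu_i/\dim y^{(i)}$. Fix $\kappa$ large. By Lemma 3.1, we can choose the $\lambda_i$ and $\mu_i$ so that $\Phi(K)<0$.

Every $y$-coordinate lies in $\mathrm{an}(B)$. Lemma 5.4 moves those at $D_0$ to $B$, giving $\iota^*=\Phi(K)/2<0$. □

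The counterexamples in these proofs may need vector-valued vertices. In linear factor models, those for Theorem 1 can be taken to be scalar.

**Corollary 6.1.** *Suppose that $B=\emptyset$ and that every edge runs from a hidden vertex to a coloured one. Let $L$ join coloured vertices that share a parent. Then $I(A;C)\le I(A;C\mid Z)$ in every scalar Gaussian network if and only if no vertex has children of all three colours and $L$ has no ring.*

*Proof.* Here $D=\emptyset$, $L^+=L$, and all sources are singletons. The conditions are therefore (S1) and (S2). The construction in Part 1 of Theorem 1 is scalar.

For Part 3, take a shortest ring. It has no chord, since a chord would produce a shorter ring. By (S1), it is not a triangle with a common parent. Hence no hidden vertex serves two of its edges, and this construction is scalar too. □

## 7 Binary distributions

For an undirected graph $H$, let $H\times K_3$ have vertices $a_i\in A$, $c_i\in C$ and $z_i\in Z$ for each vertex $i$ of $H$. Join two vertices when their colours differ and their indices are adjacent in $H$. The clusters are singletons, so this graph has no ring if $H$ has no triangle.

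**Theorem 3.** *There is a DAG satisfying (S1) and (S2) on which a binary distribution has $\iota>0$. There is also a DAG satisfying (W1) and (W2) on which a binary distribution has $\iota<0$.*

*Proof.* **Strengthening.** Let $H$ be a cycle of odd length $n\ge5$. Replace each edge of $H\times K_3$ by a hidden common parent, and take $B=\emptyset$. Conditions (S1) and (S2) hold. In $H\times K_3$, each pair of colours induces a single cycle of length $2n$.

Let the hidden variables be independent uniform signs. Each coloured vertex picks one of its two cycles by a fair coin. Its value is the product of the two signs adjacent to it on that cycle.

Fix the coin tosses, and consider the product of a set of coloured variables. Its mean is zero unless each cycle is used by all of its vertices or by none. Any two of the cycles intersect, so at most one can be used. The joint mass function, divided by the uniform one, is therefore
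$$1+r(\chi_A\chi_C+\chi_A\chi_Z+\chi_C\chi_Z),\qquad r=2^{-2n},$$
where $\chi_J$ is the product of the variables in $J$.

For $|u|\le1/2$, we have $(1+u)\log(1+u)=u+u^2/2-u^3/6+\theta u^4$ for some $\theta\in[0,1]$. Each colour is uniform. The entropy of each pair of colours falls short of its maximum by at least $r^2/2$. The entropy of all three falls short by at most $3r^2/2-r^3+81r^4$. Hence $\iota\ge r^3-81r^4>0$.

**Weakening.** Let $H$ be the Hoffman–Singleton graph. It has 50 vertices, is 7-regular and has no triangle. Its eigenvalues are $7$, $2$ and $-3$, with $7$ simple [3]. Thus $\Gamma=H\times K_3$ is 14-regular with least eigenvalue $-7$, and the eigenvectors for $-7$ are constant on colours.

By Hoffman's ratio bound [3], an independent set of $\Gamma$ has at most $150\cdot7/21=50$ vertices. Equality forces its centred indicator into the eigenspace for $-7$. The maximum independent sets are therefore exactly $A$, $C$ and $Z$.

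Make the vertices of $\Gamma$ the roots of a DAG. For each edge $e=uv$, add a vertex $b_e$ with parents $u$ and $v$. For each root $v$, add a vertex $b_v$ whose parents are $v$ and all the $b_e$. Let $B$ consist of the added vertices. Then (W1) holds and $L^-=\Gamma$, so (W2) holds too.

Let the roots be independent bits, each equal to $1$ with probability $p<1$. Put $b_e=X_uX_v$. Put $b_v=X_v$ if some $b_e=1$, and $b_v=0$ otherwise.

If some $b_e=1$, then $B$ determines all the roots, and this value of $B$ contributes nothing to $\iota$. The only other value is $B=0$, which says that the roots equal to $1$ form an independent set. As $p\to1$, the conditional law of that set tends to the uniform law on $\{A,C,Z\}$. For this law, (2) equals $\log(3/4)$. Hence $\iota<0$ for $p$ close to $1$. □

The graph $\Gamma$ also shows that Lemma 3.2 fails for general positive definite matrices. Let $K=I+s\,\mathrm{Adj}(\Gamma)$ with $s\uparrow1/7$. Then $t(K)=0$. The eigenvalue $1-7s$ occurs twice in $K$ and once in each two-colour submatrix, so $\Phi(K)=\log(1-7s)+O(1)\to-\infty$. The zero pattern of the observed covariance is thus not enough to give Theorem 1.

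## 8 Discussion

Theorems 1 and 2 give all the orderings of nested conditioning sets that a Gaussian DAG guarantees regardless of dimension. They also bound the size of a reversal when rings are the only obstruction. Theorem 3 shows that some of these orderings depend on the distributional assumption.

Three questions are not settled here.

* **Scalar vertices.** Scalar networks satisfy further inequalities. For example, Lemma 3.1 of [5] holds on a graph that violates (W1), so by Theorem 2 it does not extend to vectors. A complete criterion for sets of scalar variables would have to include such effects.
* **Non-nested sets.** Chains of our inequalities compare some non-nested conditioning sets. We do not claim that they give every such comparison.
* **Discrete variables.** The first example in Theorem 3 uses a graph in which every pair of colours induces a connected subgraph. For discrete factor models satisfying (S1), we do not know whether containing such a graph is the only obstruction.

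## 9 Appendix

Conjugate $K$ by the inverse square root of its colour-diagonal part. This preserves $\Phi$, $t$ and the pairwise property, and gives
$$K=I+M,\qquad M=\begin{pmatrix}0&X&Y\\X^T&0&U\\Y^T&U^T&0\end{pmatrix}.$$
Put $J=Y^TXU$. Then $t(K)=\operatorname{tr}J=\tfrac16\operatorname{tr}M^3$.

**Proof of Lemma 3.1.** Here $M=O(\varepsilon)$. Expand the log determinants in $\Phi$. The quadratic terms cancel, leaving
$$\Phi(K)=-2t(K)+O(\varepsilon^4).$$
In the original coordinates, $t(K)$ is a product of six numbers. Three are the entries joining different colours, each a nonzero multiple of $\varepsilon$. The other three are the entries of $K_A^{-1}$, $K_C^{-1}$ and $K_Z^{-1}$ indexed by the two ends of each run.

As $\varepsilon\to0$, each of $K_A$, $K_C$ and $K_Z$ tends to a positive definite tridiagonal matrix with nonzero entries next to the diagonal. The corner entry of its inverse is nonzero by the cofactor formula. Thus $t(K)=c\,\varepsilon^3+o(\varepsilon^3)$ with $c\ne0$. The permitted sign change makes $c>0$. □

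**Proof of Lemma 3.2.** A positive semidefinite matrix supported on two colours stays positive semidefinite when its off-diagonal blocks change sign. Summing over the decomposition of $K$ gives $I-M\succeq0$. Together with $I+M\succ0$, this yields $M^2\preceq I$, and in particular
$$XX^T+YY^T\preceq I,\qquad X^TX+UU^T\preceq I. \tag{5}$$
Put
$$N=\begin{pmatrix}0&X\\X^T&0\end{pmatrix},\quad R=\begin{pmatrix}Y\\U\end{pmatrix},\quad P=\begin{pmatrix}YY^T&0\\0&UU^T\end{pmatrix},\quad S=I+N-RR^T.$$
The matrices $I+N$, $I-P$ and $S$ are positive definite, and Schur complements give
$$\Phi(K)=\log|I+N|+\log|I-P|-\log|S|.$$

Let $\Theta=(I+N)^{-1}+P(I-P)^{-1}$, which is positive definite. The eigenvalues of $\Theta S$ are positive, so $\log|\Theta S|\le\operatorname{tr}(\Theta S-I)$. The block-diagonal part of $S$ is $I-P$, and $\operatorname{tr}P=\operatorname{tr}R^TR$. Hence
$$\operatorname{tr}(\Theta S-I)=\operatorname{tr}R^TR-\operatorname{tr}R^T(I+N)^{-1}R.$$
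We also have
$$(I+N)\Theta(I-P)=I+NP,\qquad |I+NP|=|I-JJ^T|.$$
Using $(I+N)^{-1}-I=-N+N^2(I+N)^{-1}$ and $\operatorname{tr}R^TNR=2\operatorname{tr}J$, we obtain
$$\Phi(K)+2\operatorname{tr}J\ \ge\ \operatorname{tr}R^TN^2(I+N)^{-1}R+\log|I-JJ^T|. \tag{6}$$

It remains to show that the right side is nonnegative. By (5),
$$JJ^T\preceq Y^TXX^TY\preceq Y^T(I-YY^T)Y\preceq\tfrac14I.$$
Since $-\log(1-x)\le\frac43x$ on $[0,\frac14]$,
$$-\log|I-JJ^T|\le\tfrac43\operatorname{tr}JJ^T. \tag{7}$$
Apply (5) once to $JJ^T$ and once to $J^TJ$. This gives
$$
\begin{aligned}
2\operatorname{tr}JJ^T&\le\operatorname{tr}Y^TX(I-X^TX)X^TY+\operatorname{tr}U^TX^T(I-XX^T)XU\\
&=\operatorname{tr}R^TN^2(I-N^2)R.
\end{aligned}\tag{8}
$$
The eigenvalues $\nu$ of $N$ lie in $(-1,1)$, where $(1-\nu^2)(1+\nu)\le32/27<3/2$. Therefore
$$\tfrac23N^2(I-N^2)\preceq N^2(I+N)^{-1}.$$
Combined with (7) and (8), this shows that the right side of (6) is nonnegative. □

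**Proof of Lemma 3.3.** The colour-diagonal part of $K$ is block diagonal over the clusters. Hence $M$ has zero blocks between nonadjacent clusters, and only triples of pairwise adjacent clusters contribute to $\operatorname{tr}M^3$.

Let $M'$ be the principal submatrix on the clusters in such triples. It has order $n(L)$ and trace zero, and its eigenvalues are at most $1$. For $\lambda\le1$,
$$\tfrac14+\tfrac34\lambda-\lambda^3=(1-\lambda)(\lambda+\tfrac12)^2\ge0.$$
Summing over the eigenvalues gives $6t(K)=\operatorname{tr}M'^3\le n(L)/4$. The result follows from Lemma 3.2. □
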